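# Online clustering when only the loss is observed: the minimax regret exponent in dimension at least four

Claude

*Autonomous unpublished manuscript*

## Abstract

In online clustering, a forecaster posts $k$ proposals, pays the squared distance from the next point to the nearest proposal, and is then shown the point. We remove the last step, so that he sees what he pays and nothing else.

For individual sequences in the unit ball of $\mathbb R^d$, with $d\ge4$ and $k\ge2$ fixed, we prove that the minimax expected regret is $T^{d/(d+2)}$ up to logarithmic factors. The exponent does not depend on $k$. In dimensions two and three a gap remains: up to logarithms, our lower bounds are $T^{4/7}$ and $T^{5/8}$, and our upper bound is $T^{2/3}$. In the i.i.d. case, when one distance is measured for each of $n$ points of the ball, the minimax excess distortion is $n^{-\min(1/2,\,2/d)}$ up to logarithms, for all fixed $d\ge1$ and $k\ge2$. Our procedures are explicit, but their cost is exponential in $kd$.

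## 1 Introduction

The theory of individual sequences extends to unsupervised problems. Loustau [18] casts clustering as the following game. A deterministic sequence $x_1,\dots,x_T$ is fixed in advance; we take it in the closed unit ball $\mathbb B$ of $\mathbb R^d$. At trial $t$ the forecaster posts a codebook $\hat{\mathbf c}_t$, that is, a finite list of proposals in $\mathbb R^d$. He pays $\ell(\hat{\mathbf c}_t,x_t)$, where
$$\ell(\mathbf c,x)=\min_j|c_j-x|^2 .$$
Then $x_t$ is disclosed. Gibbs algorithms have regret of order $\sqrt T$ in this game, up to logarithms [18, 17, 10]; see [14] for recent developments. They all use $x_t$ to evaluate the codebooks that were not posted.

We ask what can be learned if the payment is the only thing disclosed. The t-shirt retailer of [18] would then receive one dissatisfaction score per customer. He would learn neither what the customer wanted nor which article came closest. Geometrically, he only knows that $x_t$ lies on the boundary of a union of balls.

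Let $|\mathbf c|$ be the number of proposals of $\mathbf c$. We study
$$\mathcal R_T(k,d)=\inf\ \sup_{x_1,\dots,x_T\in\mathbb B}\Big\{\mathbb E\sum_{t=1}^T\ell(\hat{\mathbf c}_t,x_t)-\inf_{|\mathbf c|\le k}\sum_{t=1}^T\ell(\mathbf c,x_t)\Big\}.$$
The first infimum is over randomized forecasters who post at most $k$ proposals, anywhere in $\mathbb R^d$, and observe only their own losses.

This is a non-convex bandit problem in dimension $kd$. Running Exp3 [3] on a grid, as in [16], gives the exponent $(kd+1)/(kd+2)$. Since optimal proposals are centroids, a coarser grid suffices and gives $(kd+2)/(kd+4)$. Both exponents tend to one as $k$ grows. Bandit $k$-medians with stochastic data is treated in [5], against a constant multiple of the optimum. Bandit PCA, the closest unsupervised problem whose minimax regret is known, retains the rate $\sqrt T$ [6]. We know of no earlier determination of $\mathcal R_T(k,d)$ for $k\ge2$. Our main result is that, for fixed $k\ge2$ and $d\ge4$,
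$$\mathcal R_T(k,d)=T^{d/(d+2)}\quad\text{up to logarithmic factors.}\tag{1.1}$$

Several ingredients are borrowed. The second-order Gibbs update is a variant of that of [2, 18]. Occasional exploration comes from label-efficient prediction [8], and smoothing by a random shift from [13]. Replacing the distortion by an estimate built from indirect data is the principle of noisy clustering [9]. Recovering a function from its spherical means is a classical inverse problem [12]. The lower bound uses the spectrum of the cosine transform, as in the theory of zonoids [7].

Two estimates are new. The first shows that a convex Lipschitz function, smoothed at scale $h$, can be estimated without bias at a hidden point from a single distance. For $d\ge5$ the variance is $O(h^{4-d})$ at every point. The second shows that the information carried by a loss is controlled by the excess distortion of the codebook that produced it.

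Section 2 gives the algorithm and both halves of (1.1). Section 3 removes the knowledge of the horizon and of the number of clusters. Section 4 treats the i.i.d. case in every dimension. Section 5 lists what remains open, and Section 6 contains the longer proofs.

## 2 Main results

We first describe a general procedure, which takes a family of loss estimators as input. We then construct these estimators and show that the resulting rate is optimal for $d\ge4$. The letters $C$ and $\kappa$ denote positive constants. They depend only on $d$ in the upper bounds, and on $(k,d)$ in the lower bounds.

### 2.1 The algorithm

For a codebook with proposals in $\mathbb B$, write
$$\ell(\mathbf c,x)=|x|^2-2\varphi_{\mathbf c}(x),\qquad \varphi_{\mathbf c}(x)=\max_j\big(\langle c_j,x\rangle-|c_j|^2/2\big).$$
The function $\varphi_{\mathbf c}$ is convex and 1-Lipschitz, and $|\varphi_{\mathbf c}(0)|\le1$.

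Fix a smooth radial probability density $K$ supported in $\mathbb B$, and put $K_h=h^{-d}K(\cdot/h)$. Let
$$\nu(z)\propto(1+|z|^2)^{-(d+3)/2}.$$
This is a Student density with three degrees of freedom, the building block of the prior in [18]. If $Z\sim\nu$, then $\mathbb E|Z|^2=d$.

Let $p_1$ be a prior on a finite set of codebooks with proposals in $\mathbb B$. Suppose that for each of them we have a real function $G_{\mathbf c}$ such that, for all $x\in\mathbb B$,
$$\mathbb E\,G_{\mathbf c}(Z,|x-Z|^2)=\varphi_{\mathbf c}*K_h(x),\qquad \mathbb E\,G_{\mathbf c}(Z,|x-Z|^2)^2\le V.\tag{2.1}$$
Choose $\lambda>0$ and $\gamma\in(0,1]$, and set $S_0\equiv0$. Trial $t$ runs as follows.

- Draw independently $\tilde{\mathbf c}_t\sim p_t$, $U_t\sim K$, $Z_t\sim\nu$ and $\xi_t\sim\mathrm{Bernoulli}(\gamma)$. Let $\bar{\mathbf c}_t$ be $\tilde{\mathbf c}_t$ with every proposal translated by $-hU_t$.
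- If $\xi_t=0$, post $\bar{\mathbf c}_t$. If $\xi_t=1$, post the single proposal $Z_t$, which we call a *probe*. Observe the loss $y_t$.
- Set $\hat\ell_t(\mathbf c)=-2\xi_tG_{\mathbf c}(Z_t,y_t)/\gamma$ and $S_t=S_{t-1}+\hat\ell_t+\frac\lambda2\hat\ell_t^{\,2}$.
- Set $p_{t+1}=e^{-\lambda S_t}p_1/M_t$, where $M_t=\mathbb E_{\mathbf c\sim p_1}e^{-\lambda S_t(\mathbf c)}$.

### 2.2 A PAC-Bayesian bound

Because of the quadratic term in $S_t$, the estimators need only a second moment. We write $\mathcal K$ for the Kullback–Leibler divergence.

**Theorem 1.** *Assume (2.1). For every sequence in $\mathbb B$ and every probability $\rho$ on the support of $p_1$,*
$$\mathbb E\sum_{t=1}^T\ell(\bar{\mathbf c}_t,x_t)\le\mathbb E_{\mathbf c\sim\rho}\sum_{t=1}^T\ell(\mathbf c,x_t)+\frac{\mathcal K(\rho,p_1)}\lambda+\frac{4\lambda TV}\gamma+Th^2.\tag{2.2}$$
*The expected cumulative loss of the forecaster exceeds the left-hand side by at most $(d+1)\gamma T$.*

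**Proof.** Given the past, $\hat\ell_t(\mathbf c)$ has mean $m_t(\mathbf c)=-2\varphi_{\mathbf c}*K_h(x_t)$ and second moment at most $V'=4V/\gamma$. For all real $s$,
$$e^{-s-s^2/2}\le(1+s+s^2/2)^{-1}\le1-s+s^2/2 .$$
Take $s=\lambda\hat\ell_t(\mathbf c)$, average over $p_t$, use $\log u\le u-1$, and sum over $t$. This gives
$$\mathbb E\log M_T\le-\lambda\sum_t\mathbb E\,m_t(\tilde{\mathbf c}_t)+\lambda^2TV'/2 .$$
By Kullback duality, $\log M_T\ge-\lambda\mathbb E_\rho S_T-\mathcal K(\rho,p_1)$. Moreover $\mathbb ES_T(\mathbf c)\le\sum_tm_t(\mathbf c)+\lambda TV'/2$. Hence
$$\sum_t\mathbb E\,m_t(\tilde{\mathbf c}_t)\le\mathbb E_\rho\sum_tm_t(\mathbf c)+\mathcal K(\rho,p_1)/\lambda+\lambda TV'.$$
Since $\ell(\bar{\mathbf c}_t,x_t)=\ell(\tilde{\mathbf c}_t,x_t+hU_t)$, we have $\mathbb E\ell(\bar{\mathbf c}_t,x_t)\le|x_t|^2+h^2+\mathbb E\,m_t(\tilde{\mathbf c}_t)$. Jensen's inequality gives $|x_t|^2+m_t(\mathbf c)\le\ell(\mathbf c,x_t)$. This proves (2.2). Finally, a probe costs $\mathbb E|x_t-Z_t|^2\le d+1$. ∎

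### 2.3 Estimating a convex function from one distance

Fix a smooth probability density $w$ with compact support in $(1,2)$. Fix also a smooth function $\zeta$ equal to 1 on $\mathbb B$ and supported in $2\mathbb B$. For $f\in C_c^\infty(\mathbb R^d)$ and $\sigma>0$, define the averaged Fresnel transform
$$A_\sigma f(z,y)=\int\frac{w(s)}{(\pi\sigma s)^d}\int f(x')\exp\Big(i\,\frac{y-|x'-z|^2}{\sigma s}\Big)dx'\,ds .$$
Let $h=2^{-J}$ for an integer $J\ge0$, and let $\sigma_j=2^{-j}$. Given $\varphi$, put
$$f_0=\zeta\cdot(\varphi*K),\qquad f_j=\zeta\cdot\big(\varphi*(K_{\sigma_j}-K_{2\sigma_j})\big)\quad(1\le j\le J).$$
These functions add up to $\varphi*K_h$ on $\mathbb B$. Our estimator is
$$G(z,y)=\frac1{\nu(z)}\,\mathrm{Re}\sum_{j=0}^JA_{\sigma_j}f_j(z,y).\tag{2.3}$$

**Lemma 1.** *Let $\varphi$ be convex and 1-Lipschitz on $\mathbb R^d$, with $|\varphi(0)|\le1$. For every $x\in\mathbb B$, the variable $G(Z,|x-Z|^2)$ has mean $\varphi*K_h(x)$ and second moment at most*
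$$V(h)=C\times\begin{cases}1&d\le3,\\ \log^3(2/h)&d=4,\\ h^{4-d}&d\ge5.\end{cases}$$

The proof is in Section 6.1. The number of affine pieces of $\varphi$ plays no role, which is why $k$ will not appear in the exponent.

### 2.4 Regret bounds

For $T\ge2$, define
$$\delta_T(k)=\begin{cases}(k\log T/T)^{1/3}&d\le3,\\ (k\log^4T/T)^{1/3}&d=4,\\ (k\log T/T)^{2/(d+2)}&d\ge5.\end{cases}$$

**Corollary 1.** *For all $k,d\ge1$ and $T\ge2$, we have $\mathcal R_T(k,d)\le CT\delta_T(k)$.*

**Proof.** Write $\delta=\delta_T(k)$. If $\delta>1$, always post the origin. Otherwise take $\gamma=\delta$ and $\lambda=k\log T/(T\delta)$, and let $h$ be the power of two in $(\sqrt\delta/2,\sqrt\delta]$. Let $\Gamma\subset\mathbb B$ be an $h$-net with at most $(3/h)^d$ points, and let $p_1$ be uniform on $\Gamma^k$.

Given a comparator, replace each proposal by the centroid of the points it serves, and round that centroid to $\Gamma$. Send unused proposals anywhere in $\Gamma$. By the bias–variance identity, the cumulative loss increases by at most $Th^2$.

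Apply Theorem 1 and Lemma 1 with $\rho$ the Dirac mass at the rounded codebook. Then $\mathcal K(\rho,p_1)\le Ck\log T$. The definition of $\delta$ gives $kV(h)\log T\le CT\delta^3$. Hence every remainder term is at most $CT\delta$. ∎

The algorithm discards all losses except those of the probes. The next theorem shows that for $d\ge4$ this costs at most a logarithmic factor.

**Theorem 2.** *Let $d\ge2$ and $k\ge2$. For all sufficiently large $T$,*
$$\mathcal R_T(k,d)\ge\kappa\,\frac{T^{\beta_d}}{\log^2T},\qquad\beta_d=\max\Big\{\frac d{d+2},\ \frac{d+2}{d+5}\Big\}.$$

We have $\beta_d=d/(d+2)$ exactly when $d\ge4$, so (1.1) follows. Since $\beta_2=4/7$ and $\beta_3=5/8$, formula (1.1) fails in dimensions two and three. In particular, the rate $\sqrt T$ is already out of reach for two proposals in the plane. The proof, in Sections 6.2–6.4, uses only i.i.d. sequences.

## 3 Adaptation

Corollary 1 requires $T$ and $k$. To let the data choose the number of clusters, we charge a price $\mu$ per proposal and per trial; a similar charge on the forecaster appears in [17]. This yields a sparsity regret bound in the sense of [18], which also controls the size of the posted codebooks.

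**Theorem 3.** *For each $\mu\in(0,1]$ there is a forecaster, who observes only his losses and does not know $T$, such that for all $T\ge2$ and all sequences in $\mathbb B$,*
$$\mathbb E\sum_{t=1}^T\big(\ell(\hat{\mathbf c}_t,x_t)+\mu|\hat{\mathbf c}_t|\big)\le\inf_{\mathbf c}\Big\{\sum_{t=1}^T\big(\ell(\mathbf c,x_t)+\mu|\mathbf c|\big)+C|\mathbf c|\,T\delta_T(1)\Big\}.$$

**Proof.** A codebook with $\mu|\mathbf c|>2$ costs more at every trial than the single proposal $0$, so we may ignore it.

Suppose first that $T$ is known. Use the parameters of Corollary 1 for $k=1$, again posting the origin if $\delta_T(1)>1$. Take a prior on $\bigcup_{1\le j\le2/\mu}\Gamma^j$ with $p_1(\mathbf c)\ge(2|\Gamma|)^{-|\mathbf c|}$, and add $\mu|\mathbf c|$ to $\hat\ell_t(\mathbf c)$. The second moment becomes at most $8+8V(h)/\gamma$, and a probe costs at most $d+2$. The proofs of Theorem 1 and Corollary 1 then give the claim, with $\mathcal K(\rho,p_1)\le C|\mathbf c|\log T$.

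The same remainder is valid for shorter sequences. We can therefore restart on blocks of lengths $2,4,8,\dots$. The remainders add up to at most $C|\mathbf c|T\delta_T(1)$. ∎

## 4 Batch revisited

Let $X_1,\dots,X_n$ be i.i.d. with an unknown law $P$ on $\mathbb B$, and let $\mathcal W_P(\mathbf c)=\mathbb E_P\ell(\mathbf c,X)$. For each $i$, the statistician chooses a codebook of size at most $k$, possibly at random and in view of earlier answers. He is told its loss at $X_i$. These queries are free. At the end he returns a codebook $\hat{\mathbf c}$ of size at most $k$. Put
$$\mathcal E_n(k,d)=\inf\ \sup_P\Big\{\mathbb E\,\mathcal W_P(\hat{\mathbf c})-\inf_{|\mathbf c|\le k}\mathcal W_P(\mathbf c)\Big\}.$$

**Theorem 4.** *Let $k\ge2$ and $d\ge1$. For all sufficiently large $n$,*
$$\begin{aligned}
\kappa n^{-1/2}&\le\mathcal E_n(k,d)\le C(k\log n/n)^{1/2}&&\text{if }d\le3,\\
\kappa n^{-1/2}&\le\mathcal E_n(k,d)\le C(k\log^4n/n)^{1/2}&&\text{if }d=4,\\
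\kappa n^{-2/d}/\log n&\le\mathcal E_n(k,d)\le C(k\log n/n)^{2/d}&&\text{if }d\ge5.
\end{aligned}$$
*The upper bounds use only the distances $|X_i-Z_i|$ to independent known points $Z_i\sim\nu$.*

The lower bound $\kappa n^{-1/2}$ is known to hold even when the sample is fully observed: see [4] for $k\ge3$ and [1] for $k\ge2$. The other bounds are proved in Section 6.5. Thus, up to logarithms, one distance per point gives the same rate as the points themselves if and only if $d\le4$.

## 5 Discussion

A codebook has $kd$ parameters, but all the losses at a trial are determined by one point of $\mathbb R^d$. Lemma 1 exploits this through convexity, and Theorem 2 shows that the resulting exponent is optimal when $d\ge4$.

We have not determined the online exponent for $d\le3$. It lies in $[4/7,2/3]$ for $d=2$ and in $[5/8,2/3]$ for $d=3$. A natural route to a better upper bound is to use the losses of the ordinary trials as well. We also make no claim that the dependence on $k$ or the logarithmic factors are sharp. Finally, the algorithm keeps weights on $T^{O(kd)}$ codebooks, so it is not a practical method.

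## 6 Appendix

### 6.1 Proof of Lemma 1

**The mean.** Fix $x\in\mathbb B$, $\sigma\le1$ and a smooth $f$ supported in $2\mathbb B$. The substitution $x'=x+\sigma s\eta$ gives
$$A_\sigma f(z,|x-z|^2)=\pi^{-d}\int H(\eta)e^{2i\langle\eta,z-x\rangle}d\eta,$$
where
$$H(\eta)=H[w,f](\eta)=\int w(s)f(x+\sigma s\eta)e^{-i\sigma s|\eta|^2}ds .$$
The function $H$ is smooth and supported in $\{|\eta|\le3/\sigma\}$. Fourier inversion gives $\int A_\sigma f(z,|x-z|^2)\,dz=H(0)=f(x)$. Summing over $j$ in (2.3) proves the claim on the mean.

Since $1/\nu(z)\le C(1+|z-x|^2)^{d+2}$, Plancherel's theorem gives
$$\int\frac{|A_\sigma f(z,|x-z|^2)|^2}{\nu(z)}\,dz\le C\sum_{|\alpha|\le d+2}\|\partial^\alpha H\|_2^2.\tag{6.1}$$
For $f_0$ and $\sigma=1$, the right-hand side is at most $C$.

**Consequences of convexity.** The other $f_j$ have the form $f=\zeta\cdot(\varphi*L_\sigma)$, with $L_\sigma=\sigma^{-d}L(\cdot/\sigma)$. Here $L$ is smooth, is supported in $2\mathbb B$, and has vanishing moments of orders 0 and 1. We claim that every such $f$ satisfies, for all $r>0$ and all unit vectors $e$,
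$$|f|\le C\sigma,\qquad|\nabla f|\le C,\qquad\int_{\mathbb R}|\partial_e^2f(x+te)|\,dt\le C,\qquad\int_{x+r\mathbb B}|f|\le C\sigma^2r^{d-1}.\tag{6.2}$$

By mollification we may assume that $\varphi$ is smooth. The first two bounds follow from the Lipschitz property and $\int L=0$. The third holds because $\partial_e^2\varphi$ is nonnegative and has integral at most 2 on every line of direction $e$.

For the last bound, Taylor's formula and $0\preceq\nabla^2\varphi\preceq(\Delta\varphi)I$ give
$$|\varphi*L_\sigma(x')|\le C\sigma^2\int|L(u)|\int_0^1\Delta\varphi(x'-s\sigma u)\,ds\,du .$$
By the divergence theorem, the integral of $\Delta\varphi$ over any ball of radius $r$ is at most $Cr^{d-1}$. This proves (6.2).

**Two bounds on $H$.** Write $\eta=|\eta|e$ with $|\eta|\ge1$, and put $r=\sigma|\eta|\ge\sigma$. Then
$$H(\eta)=\int w(s)f(x+sre)e^{-isr|\eta|}ds .$$
Two integrations by parts and the first three bounds in (6.2) give
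$$|H(\eta)|\le\frac{C(\sigma+r)}{r^2|\eta|^2}\le\frac C{r|\eta|^2}.$$
The last bound in (6.2) controls the average over directions:
$$\operatorname{avg}_e|H(\eta)|\le Cr^{-d}\int_{x+2r\mathbb B}|f|\le\frac{C\sigma^2}r .$$
Multiplying the two bounds gives $\operatorname{avg}_e|H(\eta)|^2\le C|\eta|^{-4}$. Since $|H|\le C\sigma$ everywhere,
$$\|H\|_2^2\le C\int_{|\eta|\le3/\sigma}\min(\sigma^2,|\eta|^{-4})\,d\eta\le C\times\begin{cases}\sigma^{2-d/2}&d\le3,\\ \log(2/\sigma)&d=4,\\ \sigma^{4-d}&d\ge5.\end{cases}\tag{6.3}$$

**Derivatives.** We have
$$\partial_lH[w,f]=H[sw,\sigma\partial_lf]-2iH[w,(\cdot-x)_lf],$$
$$\sigma\partial_lf=(\sigma\partial_l\zeta)(\varphi*L_\sigma)+\zeta\cdot\big(\varphi*(\partial_lL)_\sigma\big).$$
The kernel $\partial_lL$ again has vanishing moments of orders 0 and 1. So each $\partial^\alpha H$ in (6.1) is a sum of boundedly many terms of the form just treated. In these terms, the functions replacing $w$, $\zeta$ and $L$ keep the same support restrictions, and their derivatives are bounded uniformly in $x$ and $\sigma$. Hence (6.3) also bounds (6.1). Minkowski's inequality over $j=0,\dots,J$ gives $V(h)$. ∎

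### 6.2 A family of hard distributions

From now on $d\ge2$ and $k\ge2$. We work in the ball of radius $10k^{3/2}$. Rescaling it to $\mathbb B$ multiplies all losses by a constant.

**Two proposals.** Let $Q$ be the uniform law on $\mathbb B$, and let $X_{(1)}$ be the first coordinate of $X\sim Q$. Put
$$R(b)=\mathbb E(X_{(1)}-b)_+,\qquad e(b)=\mathbb E|X_{(1)}-b|,\qquad\rho_0=e(0)\le(d+2)^{-1/2}\le\tfrac12 .$$
Write a pair of proposals as $m\pm\alpha u$, with $|u|=1$ and $\alpha\ge0$, and let $b=\langle u,m\rangle$. Its loss at $x$ is $|x-m|^2+\alpha^2-2\alpha|\langle u,x\rangle-b|$. Since $e(b)^2-b^2=4R(b)R(-b)$, its distortion under $Q$ equals $\mathbb E|X|^2-\rho_0^2+D$, where
$$D=(|m|^2-b^2)+\big(\rho_0^2-4R(b)R(-b)\big)+(\alpha-e(b))^2 .$$

Up to a constant factor, $R(b)$ is the volume of $\{(x,s):x\in\mathbb B,\ 0\le s\le x_{(1)}-b\}$. By the Brunn–Minkowski inequality, $R^{1/(d+1)}$ is concave on $(-\infty,1)$. Bound it by its tangent at 0, using $R(0)=\rho_0/2$ and $R'(0)=-1/2$. For $|b|<1$ this gives
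$$4R(b)R(-b)\le\rho_0^2\Big(1-\frac{b^2}{(d+1)^2\rho_0^2}\Big)^{d+1}\le\rho_0^2-\frac{b^2}{(d+1)^2}.$$
For $|b|\ge1$ the left-hand side vanishes. Thus $D\ge0$, with equality for the pairs $\pm\rho_0u$. Moreover,
$$D<\rho_0^2\quad\Longrightarrow\quad|m|+|\alpha-\rho_0|\le C\sqrt D.\tag{6.4}$$

**The base law.** Fix a unit vector $e_1$ and put $z_i=10i\sqrt k\,e_1$. Define
$$P_0=\frac1{k-1}\Big(Q+\sum_{i=1}^{k-2}\delta_{z_i}\Big),\qquad\mathcal W^*=\frac{\mathbb E_Q|X|^2-\rho_0^2}{k-1}\le1,\qquad\Delta(\mathbf c)=\mathcal W_{P_0}(\mathbf c)-\mathcal W^* .$$

Call a codebook of size at most $k$ *regular* if $\mathcal W_{P_0}(\mathbf c)\le4$. Such a codebook has a proposal within $2\sqrt k$ of each $z_i$, and one within $2\sqrt k+1$ of the origin. The former $k-2$ proposals are distinct, and none of them is nearest to a point of $\mathbb B$. So on $\mathbb B$ the loss is bounded by $C$ and equals the loss of a pair, possibly with a repeated point. This pair satisfies $D\le(k-1)\Delta(\mathbf c)$. In particular, $\mathcal W^*$ is the optimal distortion of $P_0$.

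**The perturbations.** Give the unit sphere $\mathbb S$ its uniform probability. For $F\in L^2(\mathbb S)$, let $F_n$ be its component in the spherical harmonics of degree $n$. Put $\psi_v(\omega)=|\langle v,\omega\rangle|$. We use two classical facts.

- The cosine transform $F\mapsto(v\mapsto\langle\psi_v,F\rangle)$ multiplies $F_n$ by a number $\Lambda_n$. It vanishes for odd $n$, and $|\Lambda_n|\asymp n^{-(d+2)/2}$ for even $n\ge2$ [15, Section 3.4]. The harmonics of degree $n$ have dimension $\asymp n^{d-2}$, so $\|(\psi_v)_n\|_2^2\asymp n^{-4}$ for these $n$.
- Let $\vartheta$ be smooth and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. The operators $\Pi_NF=\sum_n\vartheta(n/N)F_n$ are bounded on $C(\mathbb S)$, uniformly in $N$ [11, Section 2.6].

For an integer $N\ge3$ and $v\in\mathbb S$, put $Y_v=N(\Pi_{4N}-\Pi_N)\psi_v$. The multiplier of $\Pi_{4N}-\Pi_N$ lies in $[0,1]$, vanishes for $n\le N$, and equals 1 for $2N\le n\le4N$. Write $\mathbb E_v$ for the average over a uniform $v\in\mathbb S$. Then $Y_v$ has mean zero, and
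$$\|Y_v\|_\infty\le C,\qquad\langle Y_v,\psi_v\rangle\ge\kappa N^{-2},\qquad\mathbb E_v\langle Y_v,F\rangle^2\le CN^{-d}\sum_{n>N}\|F_n\|_2^2.\tag{6.5}$$
The first bound holds because $|t|$ is within $C/N$ of a polynomial of degree $N$ on $[-1,1]$. The other two follow from the multipliers.

Let $\chi\ge0$ be smooth, nonzero and supported in $[0.7,0.8]$. Put $g_v(t\omega)=\chi(t)Y_v(\omega)$. Scale $\chi$, independently of $N$ and $v$, so that $|g_v|\le1/2$. For $a\in(0,1]$, define the probability $P_v=(1+ag_v)P_0$.

The codebook $(\rho_0v,-\rho_0v,z_1,\dots,z_{k-2})$ has loss $|x|^2+\rho_0^2-2\rho_0|\langle v,x\rangle|$ on $\mathbb B$. So (6.5) gives, for a constant $\kappa_0>0$,
$$\inf_{|\mathbf c|\le k}\mathcal W_{P_v}(\mathbf c)\le\mathcal W^*-2\varepsilon,\qquad\varepsilon=\kappa_0aN^{-2}.\tag{6.6}$$

### 6.3 The information carried by one loss

Define the squared seminorm
$$I_{\mathbf c}(g)=\mathbb E_Q\Big[\big(\mathbb E_Q[g(X)\mid\ell(\mathbf c,X)]\big)^2\Big].$$
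It can only increase if we condition on more information.

**Lemma 2.** *For every codebook of size at most $k$,*
$$\mathbb E_vI_{\mathbf c}(g_v)\le CN^{-d}\big(N^{-3}+\min(\Delta(\mathbf c),1)\log^2N\big).$$

**Proof.** It suffices to prove the bound $CN^{-d}\log^2N$ for all codebooks, and the bound $CN^{-d}(N^{-3}+\Delta(\mathbf c))$ when $\Delta(\mathbf c)$ is below a small constant.

**Step 1: arbitrary codebooks.** Remove repeated proposals. Split the annulus $\{0.7\le|x|\le0.8\}$ into $C$ Borel pieces $A$. Choose them so that each lies in a closed ball $A'$ of diameter $0.1$ centred in the annulus. By the triangle inequality, it is enough to treat $g_v\mathbf 1_{A\cap\mathcal V}$, where $\mathcal V$ is the Voronoi cell of one proposal $z$.

Use polar coordinates $x=z+r\theta$. Let $\mathcal I$ be the interval of distances from $z$ to points of $A'$. Let $\Theta$ be the set of directions whose ray from $z$ meets $A'$. If $r\in\mathcal I$ and $\theta\in\Theta$, then $z+r\theta$ is within $0.1$ of $A'$, hence in $\mathbb B$. The part of any sphere inside $\mathbb B$ has area at most $C$, so $r^{d-1}|\Theta|\le C$ on $\mathcal I$. The sets
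$$\Omega_r=\{\theta\in\Theta:z+r\theta\in\mathcal V\}$$
decrease with $r$, because $\mathcal V$ is convex and contains $z$.

Put $\tau=N^{-d}$. Discard from $A\cap\mathcal V$ the points where $|\Omega_r|\le\tau|\Theta|$ or $|r+\langle z,\theta\rangle|\le\tau$. They have volume at most $C\tau$, so their contribution to $I_{\mathbf c}$ is at most $CN^{-d}$. Let $A''$ be the remaining set, and let $\Sigma_r$ be its intersection with the sphere $\{|x-z|=r\}$.

Condition also on whether $X$ belongs to $\{z+r\theta:r\in\mathcal I,\ \theta\in\Omega_r\}$. On this set the loss determines $r$, and $\theta$ is then uniform on $\Omega_r$. Hence
$$I_{\mathbf c}(g_v\mathbf 1_{A''})\le C\int_{\mathcal I}\frac{\big(\int_{\Sigma_r}g_v\big)^2}{r^{d-1}|\Omega_r|}\,dr,$$
where the integrand is zero if $\Sigma_r$ is empty.

On $\Sigma_r$, the map $x\mapsto x/|x|$ is at most two-to-one. Its Jacobian is $|\langle x,\theta\rangle|/|x|^d$, and $\langle x,\theta\rangle=r+\langle z,\theta\rangle$. By the area formula, $\int_{\Sigma_r}g_v=\langle Y_v,F\rangle$ for a function $F$ that does not depend on $v$ and satisfies
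$$\|F\|_2^2\le C\int_{\Sigma_r}|r+\langle z,\theta\rangle|^{-1}.$$
Now (6.5) gives
$$\mathbb E_vI_{\mathbf c}(g_v\mathbf 1_{A''})\le CN^{-d}\int_{\{r\in\mathcal I:\,|\Omega_r|>\tau|\Theta|\}}\frac1{|\Omega_r|}\int_{\Omega_r}\frac{\mathbf 1\{|r+\langle z,\theta\rangle|>\tau\}}{|r+\langle z,\theta\rangle|}\,d\theta\,dr .$$

Group the radii according to the conditions $2^{-i-1}|\Theta|<|\Omega_r|\le2^{-i}|\Theta|$. There are at most $C\log N$ groups. Within a group the sets $\Omega_r$ are nested, so their union has measure at most $2^{-i}|\Theta|$. Replace $\Omega_r$ by this union in the inner integral, and integrate in $r$ first. Each group contributes at most $C\log N$, which completes Step 1.

**Step 2: nearly optimal codebooks.** If $\Delta(\mathbf c)$ is small enough, then $\mathbf c$ is regular. By (6.4), its pair $m\pm\alpha u$ satisfies $|m|^2\le C\Delta(\mathbf c)$ and $|m|+\alpha\le0.55$.

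For $\omega\in\mathbb S$ and $t\in[0.6,1]$, put $\ell_\omega(t)=\ell(\mathbf c,t\omega)$. This function is continuous and piecewise smooth. If $c_j$ is the nearest proposal, then
$$\ell_\omega'(t)=2t-2\langle c_j,\omega\rangle\in[0.1,4],\qquad t\,\ell_\omega'(t)=t^2+\ell_\omega(t)-|c_j|^2 .$$
So the image of $g_vQ$ under the loss has density $\langle Y_v,F^y\rangle$ at $y$, where
$$F^y(\omega)=\frac{d\,t^d\chi(t)}{t^2+y-|c_j|^2}\quad\text{at }t=\ell_\omega^{-1}(y).$$
We set $F^y(\omega)=0$ if there is no such $t$.

Let $q$ be the density of the loss under $Q$. If $F^y\not\equiv0$, then $y=\ell_{\omega_0}(t_0)$ for some $\omega_0$ and some $t_0\in[0.7,0.8]$. Hence $\ell_{\omega_0}(0.6)\le y-0.01$ and $\ell_{\omega_0}(1)\ge y+0.02$. The loss is 4-Lipschitz on $\mathbb B$, so $y$ is in the range of $\ell_\omega$ whenever $|\omega-\omega_0|\le1/400$. It follows that $q(y)\ge\kappa$, and therefore
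$$I_{\mathbf c}(g_v)\le C\int_0^4\langle Y_v,F^y\rangle^2dy.\tag{6.7}$$

Define $\bar F^y$ in the same way for the centred pair $\pm\alpha u$. The two losses differ by at most $C|m|$ on $\mathbb B$, and hence so do the two values of $t$. Also $\big||c_j|^2-\alpha^2\big|\le C|m|$. The denominators are at least $0.06$, and $\chi$ vanishes near both ends of $[0.6,1]$. So $|F^y-\bar F^y|\le C|m|$.

The centred loss is $t^2+\alpha^2-2\alpha t\psi_u(\omega)$. By the implicit function theorem, $\bar F^y=\Psi(\psi_u)$, where the $C^2[0,1]$ norm of $\Psi$ is bounded uniformly in $y$ and $\alpha$. The function $s\mapsto\Psi(|s|)-\Psi'(0)|s|$ is $C^2$. So $\bar F^y$ is a bounded multiple of $\psi_u$, plus a function with bounded spherical Laplacian. Consequently
$$\sum_{n>N}\|F^y_n\|_2^2\le C(N^{-3}+N^{-4}+|m|^2).$$
Together with (6.5) and (6.7), this completes Step 2. ∎

### 6.4 Proof of Theorem 2

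Fix a forecaster. Let $\mathbb P_0$ and $\mathbb P_v$ be the laws of his random seed and observations when the data are i.i.d. from $P_0$ and $P_v$. We use the chain rule, the joint convexity of $\mathcal K$ to remove the atoms, and the inequality $-\log(1+s)\le-s+s^2$ for $|s|\le1/2$. They give
$$\mathcal K(\mathbb P_0,\mathbb P_v)\le a^2\sum_t\mathbb E_{\mathbb P_0}I_{\hat{\mathbf c}_t}(g_v).\tag{6.8}$$

Call $\mathbf c$ *$v$-good* if $\mathcal W_{P_v}(\mathbf c)\le\mathcal W^*-\varepsilon$. By (6.6), every other codebook has excess distortion at least $\varepsilon$ under $P_v$. Since $P_v\ge P_0/2$, a $v$-good codebook is regular, so its loss is bounded on $\mathbb B$. The Cauchy–Schwarz inequality then gives
$$\Delta(\mathbf c)+\varepsilon\le a\,\big|\mathbb E_Q[g_v(X)\ell(\mathbf c,X)]\big|\le Ca\,I_{\mathbf c}(g_v)^{1/2}.$$
By Markov's inequality and Lemma 2, the fraction of $v$ for which a fixed $\mathbf c$ is $v$-good is at most
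$$\frac{Ca^2N^{-d}\big(N^{-3}+\Delta(\mathbf c)\log^2N\big)}{(\Delta(\mathbf c)+\varepsilon)^2}\le C\big(N^{1-d}+aN^{2-d}\log^2N\big).$$

Assume that $d\ge3$ or $a\le1/N$. For large $N$ this fraction is at most $1/4$. If moreover $\mathbb E_v\mathcal K(\mathbb P_0,\mathbb P_v)\le1/8$, then Pinsker's inequality bounds the average total variation distance by $1/4$. So every codebook $\hat{\mathbf c}$ computed from the seed and the observations satisfies
$$\mathbb E_v\mathcal K(\mathbb P_0,\mathbb P_v)\le\tfrac18\quad\Longrightarrow\quad\mathbb E_v\mathbb E_{\mathbb P_v}\Big[\mathcal W_{P_v}(\hat{\mathbf c})-\inf_{|\mathbf c|\le k}\mathcal W_{P_v}(\mathbf c)\Big]\ge\frac\varepsilon2.\tag{6.9}$$

Let $\mathcal R$ be the worst-case regret of the forecaster. Under any i.i.d. law, the sum of the expected excess distortions of the $\hat{\mathbf c}_t$ is at most $\mathcal R$. Applying this to $P_0$, we obtain from (6.8) and Lemma 2
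$$\mathbb E_v\mathcal K(\mathbb P_0,\mathbb P_v)\le Ca^2TN^{-d-3}+Ca^2N^{-d}\,\mathcal R\log^2N .$$
Suppose that the first term is at most $1/16$. Then either the second term exceeds $1/16$, or (6.9) applies to every $\hat{\mathbf c}_t$. Thus
$$\mathcal R\ge\kappa\min\Big\{\frac{N^d}{a^2\log^2N},\ \frac{aT}{N^2}\Big\}.$$

For $d\ge4$, take $N=\lceil T^{1/(d+2)}\rceil$ and $a=1$. For $d\in\{2,3\}$, take $N=\lceil T^{1/(d+5)}\rceil$ and $a=a_0/N$, with $a_0$ a small constant. In both cases $Ca^2TN^{-d-3}\le1/16$ for large $T$, and the theorem follows. ∎

### 6.5 Proof of Theorem 4

**Upper bounds.** Run the algorithm with $\gamma=1$ and with $p_1$ uniform on $\Gamma^k$. Return $\bar{\mathbf c}_t$ for a uniformly chosen $t\le n$. This is the mirror averaging step used in [2, 18].

Apply (2.2) conditionally on the sample, with the rounding used in Corollary 1. Since $\bar{\mathbf c}_t$ is independent of $X_t$, the expected excess distortion is at most
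$$2h^2+\frac{kd\log(3/h)}{\lambda n}+4\lambda V(h).$$
Let $\epsilon_n$ be the announced upper rate without its constant; it is at most 1 for large $n$. Take for $h$ the power of two in $(\sqrt{\epsilon_n}/2,\sqrt{\epsilon_n}]$, and take $\lambda=k\log n/(n\epsilon_n)$. Each of the three terms is then at most $C\epsilon_n$.

**Lower bound for $d\ge5$.** By (6.8) and Lemma 2, every query strategy satisfies
$$\mathbb E_v\mathcal K(\mathbb P_0,\mathbb P_v)\le Ca^2nN^{-d}\log^2N .$$
Take $N=\lceil n^{1/d}\rceil$ and $a=a_0/\log N$, with $a_0$ small enough that this is at most $1/8$. Then (6.9) gives an excess distortion of at least $\kappa n^{-2/d}/\log n$. ∎
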